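# A short proof of convergence for Bush–Mosteller learning in a zero-sum repeated game with random pay-offs

Claude

*Autonomous unpublished manuscript*

Poznyak and Najim (2001) stated that a normalized and regularized Bush–Mosteller scheme leads both players of a zero-sum matrix game to a saddle point with probability one. We give a short proof which uses only the minimax theorem, Farkas' lemma and supermartingale convergence. The saddle points of the regularized games play no part: an explicit affine function of the design parameters replaces them. The same estimate gives mean square convergence and the rate $o(n^{-\nu})$ for every $\nu<1/3$. The printed theorem needs two corrections, both justified here by counterexamples. The iterates must be kept in the admissible simplexes, and the regularization parameter must not oscillate too much.

## 1. Introduction

The reinforcement scheme of Bush and Mosteller (1955) is a standard model of players who observe only their own actions and pay-offs (Sastry *et al.* 1994, Börgers and Sarin 1997). Poznyak and Najim (2001), cited below as PN, adapted it to bounded random pay-offs. Their version has a step size $\gamma_n$, a regularization parameter $\delta_n$ and a lower bound $\tau_n$ on the action probabilities. Their main result (theorem 2) is convergence with probability one to a saddle point determined by $\eta=\lim\tau_n/\delta_n$.

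Their proof follows the method of iterative regularization (Bakushinskii and Polyak 1974). One shows that each regularized game has a unique saddle point, that these points converge, that they move slowly, and finally that the algorithm tracks them. PN take the second and third steps, their lemma 1, from Nazin and Poznyak (1977) and Poznyak and Najim (1997).

Later proofs for related stochastic schemes keep this plan. Koshal *et al.* (2013) and Tatarenko and Hacker (2026) treat a fixed feasible set. The latter proof is the shortest of this kind known to us; it quotes three properties of the regularized solutions and gives mean square convergence without a rate. Tatarenko and Kamgarpour (2020) allow shrinking sets, but only in the case corresponding to $\eta=0$. None of these covers the optimal parameters of PN, for which $\eta>0$. Cai *et al.* (2023) and Fiegel *et al.* (2025) bound the duality gap for different, entropy-based algorithms.

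Here the first three steps are replaced by one application of Farkas' lemma. Several ideas are borrowed. The Lyapunov and martingale framework is that of PN. The use of a multiplier for a least-norm problem comes from exact regularization (Mangasarian and Meyer 1979, Friedlander and Tseng 2007). The bordered skew-symmetric matrix comes from Tucker (1956) and Goldman and Tucker (1956). Lyapunov functions with a dead zone are customary in adaptive control.

The theorem of PN is false if read literally, for two reasons.

**Correction 1:** PN assert, and use in their proof, that their recursion keeps every probability at least $\tau_n$. In some games this fails with probability one (example 1). We add a safeguard which acts only when the assertion fails. Our theorem therefore holds for every game with the safeguard, and for the unmodified recursion on almost every trajectory on which the assertion is true.

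**Correction 2:** The variation condition of PN admits oscillating sequences $\delta_n$ for which convergence fails (example 2). For monotone $\delta_n$ we need no variation condition at all. Otherwise we use a corrected one. The role of bounded variation, and the use of a rotation to obtain a counterexample, are known in continuous time from Cominetti *et al.* (2008).

The contributions are the following.

(i) The corrected theorem receives a short and complete proof, for all matrices and all finite $\eta$, with no uniqueness or interiority assumption.

(ii) The limit is identified by an explicit formula.

(iii) One inequality yields both modes of convergence and the rate.

The game is described in §2, and the comparison points are constructed in §3. The algorithm is given in §4. Section 5 contains the convergence proofs, followed by the counterexamples.

## 2. Problem setting

Player $k$ $(k=1,2)$ has $N_k\ge2$ actions. Vectors in $\mathbb R^{N_1}\times\mathbb R^{N_2}$ are written in blocks, $p=(p^1,p^2)$, and vector inequalities are componentwise. We write $e$ for a vector of ones and $e_i$ for the $i$th unit vector. The letter $C$ denotes deterministic constants independent of $n$.

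**Definition 1:** For $\tau\ge0$, let
$$S_\tau:=\{p:\ p\ge\tau e,\ \langle e,p^1\rangle=\langle e,p^2\rangle=1\}.$$
A vector is *flat* if it is constant on each block. Flat vectors are orthogonal to $p-q$ for all $p,q\in S_0$.

Let $\mathcal F_{n-1}$ be the history before stage $n$, and put $E_n:=E\{\cdot\mid\mathcal F_{n-1}\}$. Given this history, the players draw actions $u_n^1,u_n^2$ independently from their mixed strategies $p_n^1,p_n^2$. The second player then pays $\xi_n$ to the first. We keep the two probabilistic assumptions of PN.

**Assumption 1:** For a matrix $V=[v_{ij}]$, unknown to the players,
$$E\{\xi_n\mid\mathcal F_{n-1},\,u_n^1=i,\,u_n^2=j\}=v_{ij}.$$

**Assumption 2:** $|\xi_n|\le\sigma^+<\infty$ with probability one.

## 3. Equivalent minimax

### 3.1. Saddle points as solutions of linear inequalities

Let $v$ be the value of the game, and put
$$\bar V:=[v_{ij}-v],\qquad M:=\begin{pmatrix}0&-\bar V\\ \bar V^{T}&0\end{pmatrix}=-M^T.$$
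By the minimax theorem, the saddle points form the non-empty polytope
$$Z=\{z\in S_0:\ Mz\ge0\}=Z^1\times Z^2,$$
where $Z^k$ is the set of optimal strategies of player $k$.

**Definition 2:** For $\eta\in[0,\infty)$, let $p^*=p^*(\eta)$ be the point of $Z$ nearest to $-\eta Me$ in the Euclidean norm.

### 3.2. Regularization of the game

**Lemma 1:** *Let $\tau_n,\delta_n>0$ tend to zero, with $\tau_n/\delta_n\to\eta$. There are fixed vectors $f_1,f_2$ such that, for all large $n$, the point $q_n:=p^*+\tau_nf_1+\delta_nf_2$ lies in $S_{\tau_n}$ and*
$$\langle Mp+\delta_np,\ p-q_n\rangle\ \ge\ \delta_n\|p-q_n\|\,(\|p-q_n\|-\rho_n)\qquad\text{for all }p\in S_{\tau_n},\tag{1}$$
*where $\rho_n:=\|q_n-p^*+(\tau_n/\delta_n-\eta)Me\|\to0$.*

**Proof:** Put $c:=p^*+\eta Me-\lambda$, with the flat vector $\lambda$ chosen so that $\langle c^k,p^{*k}\rangle=0$ for $k=1,2$. The nearest-point property gives $\langle c,z-p^*\rangle\ge0$ on $Z$. Varying one block at a time, we get $\langle c^k,z^k\rangle\ge0$ on $Z^k$. Hence
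$$z\ge0,\quad Mz\ge0\quad\Longrightarrow\quad\langle c,z\rangle\ge0,\tag{2}$$
because each block of such a $z$ is a non-negative multiple of a point of $Z^k$.

Farkas' lemma (Schrijver 1986, §7.3) says that either $Kx\ge b$ for some $x\ge0$, or $K^Ty\le0$ and $\langle b,y\rangle>0$ for some $y\ge0$. Take
$$K=\begin{pmatrix}M&c\\-c^T&0\end{pmatrix}=-K^T,\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$
In the first case, with $x=(z,t)$, we have $0=\langle x,Kx\rangle\ge t$. Then $t=0$, $Mz\ge0$ and $\langle c,z\rangle\le-1$, contrary to (2). So the second case holds, and we may scale $y$ to $(w,1)$. Thus $w\ge0$, $\mu:=Mw+c\ge0$ and $\langle c,w\rangle\le0$. By skew-symmetry,
$$\langle p^*+w,\ Mp^*+\mu\rangle=\langle p^*+w,\ c\rangle=\langle w,c\rangle\le0.$$
The vectors $p^*,w,Mp^*,\mu$ are non-negative, so $p^*+w$ and $Mp^*+\mu$ have disjoint supports.

Now define
$$q_n:=\tilde p_n+\delta_nw+\tau_ne,\qquad \tilde p_n^k:=\bigl(1-\delta_n\langle e,w^k\rangle-\tau_nN_k\bigr)p^{*k}.$$
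This point has the required form. For large $n$ both scalar factors are positive, so $q_n\in S_{\tau_n}$, and the blocks of $M\tilde p_n$ are positive multiples of those of $Mp^*$. Therefore $g_n:=M\tilde p_n+\delta_n\mu$ is non-negative and, by the disjointness of supports, orthogonal to $q_n-\tau_ne$. For $p\in S_{\tau_n}$ this gives
$$\langle g_n,p-q_n\rangle=\langle g_n,p-\tau_ne\rangle\ge0.\tag{3}$$
Finally, substituting $Mw=\mu-c$ yields
$$Mp+\delta_np=(M+\delta_nI)(p-q_n)+g_n+\delta_n\lambda+\delta_n\bigl[q_n-p^*+(\tau_n/\delta_n-\eta)Me\bigr].$$
Take the inner product with $p-q_n$. The first term gives $\delta_n\|p-q_n\|^2$, the second is non-negative by (3), the third vanishes, and the last gives at least $-\delta_n\rho_n\|p-q_n\|$. □

**Remark 1:** PN define their limit through the saddle points $\bar p_n$ of $(p^1)^TVp^2-\frac{\delta_n}{2}(\|p^1\|^2-\|p^2\|^2)$ on $S_{\tau_n}$. At $p=\bar p_n$, first-order optimality makes the left side of (1) non-positive. Hence $\|\bar p_n-q_n\|\le\rho_n$ and $\bar p_n\to p^*$. So definition 2 describes the same limit as theirs.

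## 4. Adaptive algorithm

Let $\gamma_n,\delta_n,\tau_n$ be positive and deterministic, with $\delta_n$ bounded and $\tau_n\le1/\max\{N_1,N_2\}$. Both players start from the uniform distribution. After playing $i=u_n^k$, player $k$ computes
$$y_n^k:=\xi_n+(-1)^k\delta_np_n^k(i),\qquad \tilde\xi_n^k:=\frac{a_n^ky_n^k+b_n^k}{p_n^k(i)},$$
$$A_n^k:=e_i-p_n^k+\tilde\xi_n^k\,\frac{e-N_ke_i}{N_k-1},\qquad \gamma_n^k:=\frac{\gamma_n(N_k-1)}{a_n^kN_k},\qquad \Delta_n^k:=(-1)^k\gamma_n^kA_n^k.$$
The normalizing constants may be any deterministic numbers with
$$C^{-1}\tau_n\le a_n^k\le C\tau_n,\qquad|b_n^k|\le C\tau_n.\tag{4}$$
These include the constants in equation (15) of PN.

PN set $p_{n+1}=p_n+\Delta_n$ and assert that
$$p_n\in S_{\tau_n}\quad\text{for all }n.\tag{5}$$
In accordance with correction 1, we set
$$p_{n+1}:=\text{the point of }S_{\tau_{n+1}}\text{ nearest to }p_n+\Delta_n.\tag{6}$$
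Each player can compute his or her block separately. The two recursions coincide for as long as the original one satisfies (5). A safeguard without projection is given in remark 2.

Only two properties of the increment are needed:
$$\|\Delta_n\|\le C\gamma_n/\tau_n,\qquad E_n\Delta_n=-\gamma_n(Mp_n+\delta_np_n)+\text{a flat vector}.\tag{7}$$
The first holds because (4) and $p_n\ge\tau_ne$ make $\tilde\xi_n^k$ bounded. For the second, let $\bar y^k(i)$ be the mean of $y_n^k$ given $\mathcal F_{n-1}$ and $u_n^k=i$. By assumption 1,
$$\bar y^1=Vp_n^2-\delta_np_n^1,\qquad\bar y^2=V^Tp_n^1+\delta_np_n^2.$$
The term $e_i-p_n^k$ has mean zero, and the division by $p_n^k(i)$ cancels the probability of action $i$. Thus
$$E_nA_n^k=\sum_i\bigl(a_n^k\bar y^k(i)+b_n^k\bigr)\frac{e-N_ke_i}{N_k-1}=-\frac{a_n^kN_k}{N_k-1}\,\bar y^k+\text{a multiple of }e,$$
which proves (7).

## 5. Convergence analysis

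### 5.1. Convergence and rate of adaptation

We use a special case of the theorem of Robbins and Siegmund (1971). Let $X_n\ge0$ be integrable and $\mathcal F_{n-1}$-measurable, and let $h_n,\beta_n\ge0$ be deterministic. If
$$E_nX_{n+1}\le(1-h_n)X_n+\beta_n\quad(n\ge n_0),\qquad\sum h_n=\infty,\qquad\sum\beta_n<\infty,\tag{8}$$
then $X_n\to0$ with probability one. Indeed, $X_n+\sum_{n_0\le m<n}h_mX_m+\sum_{m\ge n}\beta_m$ is a non-negative supermartingale, so $X_n$ converges and $\sum h_nX_n<\infty$.

**Theorem 1 — Convergence with probability one:** *Under assumptions 1 and 2, suppose that*

(i) *$\tau_n\downarrow0$, $\delta_n\to0$ and $\tau_n/\delta_n\to\eta<\infty$;*

(ii) *$\sum\gamma_n\delta_n=\infty$;*

(iii) *$\sum(\gamma_n/\tau_n)^2<\infty$;*

(iv) *either $\sum|\delta_{n+1}-\delta_n|<\infty$, which is automatic for monotone $\delta_n$, or $\sum|\delta_{n+1}-\delta_n|^2/(\gamma_n\delta_n)<\infty$.*

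*Then the strategies (6) converge to the saddle point $p^*(\eta)$ with probability one. In particular, the unmodified recursion converges to $p^*(\eta)$ on almost every trajectory that satisfies (5).*

**Proof:** Take deterministic radii $r_n\ge0$ with $r_n\ge\rho_n$ for large $n$, and put
$$W_n:=(\|p_n-q_n\|-r_n)_+^2,\qquad\kappa_n:=\|q_{n+1}-q_n\|+|r_{n+1}-r_n|.$$
Let $n$ be large. Let $d_n$ be the vector of length $\sqrt{W_n}$ in the direction of $p_n-q_n$, with $d_n=0$ if $W_n=0$. Then $\|p_n-q_n-d_n\|\le r_n$, and (1) and (7) give
$$\langle E_n\Delta_n,d_n\rangle\le-\gamma_n\delta_nW_n.$$
The projection in (6) does not increase the distance to $q_{n+1}\in S_{\tau_{n+1}}$. By the triangle inequality,
$$\sqrt{W_{n+1}}\le\|d_n+\Delta_n\|+\kappa_n.$$
Squaring and taking conditional expectations, we obtain
$$E_nW_{n+1}\le(1-2\gamma_n\delta_n)W_n+2\kappa_n\sqrt{W_n}+2\kappa_n^2+C(\gamma_n/\tau_n)^2.\tag{9}$$
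So far only condition (i) has been used.

Now fix $r>0$ and take $r_n\equiv r$. Then $W_n$ is bounded and, by the form of $q_n$,
$$\kappa_n\le C(\tau_n-\tau_{n+1})+C|\delta_{n+1}-\delta_n|.$$
In the first case of (iv), $\sum\kappa_n<\infty$. In the second case $\sum\kappa_n^2<\infty$, the differences $\tau_n-\tau_{n+1}$ are still summable, and
$$2C|\delta_{n+1}-\delta_n|\sqrt{W_n}\le\gamma_n\delta_nW_n+C^2\frac{|\delta_{n+1}-\delta_n|^2}{\gamma_n\delta_n}.\tag{10}$$
In both cases, (9) and (iii) give (8) with $X_n=W_n$ and $h_n=\gamma_n\delta_n$. Hence $W_n\to0$, and $\limsup\|p_n-p^*\|\le r$ with probability one. Let $r$ run through $1,\frac12,\frac13,\ldots$. □

This completes the proof of the main theorem. The companion results also follow from (9).

**Theorem 2 — Convergence in the mean square sense:** *Under the conditions of theorem 1, $E\|p_n-p^*\|^2\to0$. The same is true if (i) and (ii) hold, $\gamma_n=o(\tau_n^2\delta_n)$, and either (iv) holds or $|\delta_{n+1}-\delta_n|=o(\gamma_n\delta_n)$.*

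**Proof:** The first claim follows by bounded convergence. For the second, take $r_n\equiv r$ and $h_n=\gamma_n\delta_n$, which tends to zero. As above, (9) and (10) give
$$EW_{n+1}\le(1-h_n)EW_n+o(h_n)+\beta_n,\qquad\sum\beta_n<\infty.$$
For each $\varepsilon>0$, the numbers $(EW_n-\varepsilon)_+$ then satisfy (8). Hence $EW_n\to0$, and $r>0$ is arbitrary. □

**Corollary 1:** *Let*
$$\gamma_n=\gamma_0n^{-\gamma},\quad\tau_n=\tau_0n^{-\tau},\quad\delta_n=\delta_0n^{-\delta},\qquad0<\delta\le\tau,\quad\gamma+\delta\le1.\tag{11}$$
*Then $p_n\to p^*$ with probability one if $\gamma>\tau+\frac12$, and in mean square if $\gamma>2\tau+\delta$.*

**Proof:** Substitute (11) into theorems 1 and 2. □

**Theorem 3 — Rate of adaptation:** *For the parameters (11), put $s:=\delta$ if $\tau=\delta$, and $s:=\min\{\delta,\tau-\delta\}$ otherwise. Let*
$$0<\nu<\nu^*:=\min\{2(\gamma-\tau)-1,\ 2s\}.$$
*If $\gamma+\delta=1$, suppose also that $\nu<2\gamma_0\delta_0$. Then $\|p_n-p^*\|^2=o(n^{-\nu})$ with probability one and in expectation. The largest value of $\nu^*$ is $\frac13$, attained at $\tau=\delta=\frac16$, $\gamma=\frac56$.*

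**Proof:** Take $r_n=Rn^{-s}$, with $R$ so large that $r_n\ge\rho_n+\|q_n-p^*\|$. Then $\kappa_n=O(n^{-1-s})$. Choose $\theta>0$ with $2n\gamma_n\delta_n\ge\nu+3\theta$ for large $n$. Insert $2\kappa_n\sqrt{W_n}\le\theta W_n/n+n\kappa_n^2/\theta$ into (9), and multiply by $(n+1)^\nu$. For $X_n:=n^\nu W_n$ and large $n$, this gives
$$E_nX_{n+1}\le(1-\theta/n)X_n+C\bigl(n^{\nu-1-2s}+n^{\nu-2(\gamma-\tau)}\bigr).$$
By (8), applied to $X_n$ and to $EX_n$, both tend to zero. The rate follows from $\|p_n-p^*\|\le\sqrt{W_n}+2r_n$. Finally, $\nu^*\le\min\{1-4\delta,2\delta\}\le\frac13$, with equality at the stated exponents. □

For $\tau=\delta$, our $\nu^*$ is at least the exponent in theorem 4 of PN. Their optimal exponents lie on the boundary $\gamma+\delta=1$, where we obtain every $\nu<\frac13$ provided that $\gamma_0\delta_0\ge\frac16$. Their exponent for $\tau>\delta$ and their mean square condition differ from ours, and example 2 shows that neither is valid in general.

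### 5.2. Why the corrections are needed

Nothing in this subsection is used in the proofs above. In both examples $N_1=N_2=2$, and $\xi_n$ equals the selected entry of $V$. Each block of $\Delta_n$ sums to zero, which determines the flat vector in (7). Under (iii), the martingale differences $\Delta_n-E_n\Delta_n$ have summable variances. Their series therefore converges with probability one, also after multiplication by bounded deterministic factors.

**Example 1:** Let $V=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$ and assume (i)–(iii). By (7),
$$E_n\Delta_n^1(1)=\gamma_n\bigl[1-\delta_n\bigl(p_n^1(1)-\tfrac12\bigr)\bigr].$$
Hence $\sum\Delta_n^1(1)=+\infty$ with probability one. Since $p_n^1(1)\le1$, the projection must act. Thus the unmodified recursion violates (5) with probability one. It cannot even keep all probabilities positive almost surely, for the same formula would then give $Ep_n^1(1)\to\infty$.

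**Example 2:** Let $V=\frac14\begin{pmatrix}1&-1\\-3&3\end{pmatrix}$. Its only saddle point is $p^*=(\frac34,\frac14;\frac12,\frac12)$. Introduce the complex variable
$$z_n:=\bigl(p_n^1(1)-\tfrac34\bigr)+\mathrm i\,\bigl(p_n^2(1)-\tfrac12\bigr).$$
For large $n$, the projection is idle at any step which ends near $p^*$. So, on the event $z_n\to0$, (7) eventually reads
$$z_{n+1}=(1-\mathrm i\gamma_n)z_n-\gamma_n\delta_n\bigl(\tfrac14+z_n\bigr)+\zeta_n,\tag{12}$$
where $\zeta_n$ is the corresponding martingale difference.

(*a*) *Oscillating regularization.* Take
$$\gamma_n=n^{-0.8},\qquad\tau_n=\tfrac13n^{-0.2},\qquad\delta_n=n^{-0.1}(2+\cos t_n),\qquad t_n:=\sum_{m<n}\gamma_m.$$
Conditions (i)–(iii) hold. So does the variation condition of PN, which asks that the increments of $\tau_n$, $\delta_n$ and $\tau_{n-1}/\delta_n$ be square summable with weight $1+\gamma_n\tau_n^{-2}\delta_n^{-1}$. Here the increments are $O(n^{-0.9})$ and the weight is bounded.

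Multiply (12) by $\exp(\mathrm it_{n+1})$ and sum, using $\sum\gamma_n^2<\infty$. It follows that $\sum\gamma_n\delta_n\exp(\mathrm it_n)(1+4z_n)$ converges almost surely on the event $z_n\to0$. On that event its real part is
$$\sum\gamma_nn^{-0.1}\bigl[\tfrac12+2\cos t_n+\tfrac12\cos2t_n+o(1)\bigr].$$
The partial sums of $\gamma_n\cos t_n$ and $\gamma_n\cos2t_n$ are bounded, being Riemann sums with total error $O(\sum\gamma_n^2)$. By Dirichlet's test the cosine terms give convergent series, while the rest diverges. Hence $p_n\to p^*$ has probability zero.

The gap in the proof of PN is in their inequality (17). There the cross term caused by the motion of the saddle point carries a factor $\gamma_n^k$ which it should not have. Without that factor, their argument needs the second series in (iv) to converge.

(*b*) *The rate for $\tau>\delta$.* Assume (i)–(iii). If $z_n=o(\delta_n)$, then (12) gives $z_{n+1}-z_n=-\gamma_n\delta_n(\frac14+o(1))+\zeta_n$. By (ii), this event has probability zero. So $\nu<2\delta$ is necessary in theorem 3. For $(\gamma,\tau,\delta)=(0.8,0.2,0.05)$ we have $2\delta=0.1$, whereas the formula of PN allows every $\nu<0.2$.

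(*c*) *Mean square convergence.* The exponents $\gamma=\tau=\delta=\frac14$ satisfy condition (26) of PN, but they keep $\gamma_n^k$ bounded away from zero. When $p_n$ is near $p^*$, we have $\tilde\xi_n^k=O(\tau_n)$, so $\|\Delta_n\|$ is also bounded away from zero for large $n$. Thus $p_n$ and $p_{n+1}$ cannot both be near $p^*$, and even convergence in probability fails.

**Remark 2:** PN wished to avoid projections. This is possible with a different safeguard, of exact-penalty type. Fix $B>3\sigma^++\sup\delta_n$, take $a_n^k=\tau_n/(2B)$, and suppose that $\gamma_n^k\le1$. Let both players use $p_{n+1}^k=p_n^k+\gamma_n^kA_n^k$, now with
$$\tilde\xi_n^k:=\frac{a_n^k\,[(-1)^ky_n^k+B]}{p_n^k(i)}\quad\text{if }p_n^k(i)\ge\tau_n,\qquad\tilde\xi_n^k:=0\quad\text{otherwise}.$$
Then $\tilde\xi_n^k\in[0,1]$, so $p_{n+1}^k$ is a convex combination of probability vectors.

The computation in §4 gives (7) for the increment $p_{n+1}-p_n$, with $Mp_n-m_n$ in place of $Mp_n$. Here $m_n^k(i)=0$ if $p_n^k(i)\ge\tau_n$, and otherwise
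$$m_n^k(i)=(-1)^k\bar y^k(i)+B\ge B-\sigma^+>2\sigma^+.$$
Since $g_n\to Mp^*\le2\sigma^+e$, for large $n$ each component of $g_n-m_n$ has non-negative product with that of $p_n-\tau_ne$. Hence
$$\langle g_n-m_n,\ p_n-q_n\rangle\ge\langle g_n-m_n,\ p_n-\tau_ne\rangle\ge0.$$
This replaces (3) and gives (1) at $p=p_n$, with $Mp_n-m_n$ in place of $Mp_n$. So (9) and theorems 1–3 hold for this scheme as well.

## 6. Conclusion

Convergence of the regularized Bush–Mosteller scheme can be proved without studying the regularized games. Farkas' lemma supplies a comparison point which is affine in $(\tau_n,\delta_n)$, so its limit and its variation are immediate. The squared distance to a ball around that point satisfies a single supermartingale inequality. For the corrected scheme, this inequality gives convergence to the saddle point nearest to $-\eta Me$, and every adaptation exponent below $\frac13$.
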